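# Stochastic Approximation of Flat Convex Minima Beyond the Bias–Variance Balance of Finite Differences

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $f$ be a convex function on $R^k$ with a bounded Hessian, a Lipschitz derivative of order $s\ge2$, and a point of minimum in the unit ball. Its values are observed with independent, identically distributed errors of mean zero, known variance and finite fourth moment. Fabian's differences with step $c$ have bias of order $c^s$. Balancing this bias against the variance leads to $k^2\varepsilon^{-2-2/s}$ observations for approximating the minimum within $\varepsilon$ in value.

It is proved here that this balance is not optimal. In every dimension,
$$O\big(k^2\varepsilon^{-2-2/s'}\log^4(2/\varepsilon)\big),\qquad s'=s+\tfrac1{11},$$
observations suffice. For strongly convex functions with modulus $K_0$, the classical number of observations is known to be necessary when $K_0$ is large compared with $\varepsilon^{(s-1)/(s+1)}$. It is shown to be too large by a power of $1/\varepsilon$ whenever $K_0$ lies below this threshold by a power of $\varepsilon$. The results are Theorems 5.1 and 5.3.

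The procedure estimates, very roughly, the bias accumulated so far. It then places the next observations so that their bias is nearly orthogonal to the accumulated one. The best known lower bound for convex functions in high dimension has $s+1$ in place of $s'$, so the exact exponent remains open.

**2. Introduction.** Fabian (1967) accelerated the Kiefer–Wolfowitz procedure by combining several differences so that the derivatives of low order cancel. For a fixed positive curvature the resulting speed is the best possible (Chen (1988), Polyak and Tsybakov (1990)). Fabian's conditions and constants involve a lower bound $K_0$ for the curvature. This paper asks what can be attained when $K_0$ is small or zero.

For an integer $s\ge2$ and $0\le K_0\le1$, let $\mathcal F(K_0)$ be the class of $f\in C^s(R^k)$ such that $K_0I\le\nabla^2f\le I$, the $s$th derivative is 1-Lipschitz in the operator norm, and the minimum is attained at some $\theta$ with $|\theta|\le1$. An observation at any chosen $x\in R^k$ gives $f(x)+\xi$. The errors are independent and identically distributed, with $E\xi=0$, $E\xi^2=1$ and $E\xi^4\le\mu$. Let $N(\varepsilon)$ be the least number of observations with which a sequential, possibly randomized, procedure guarantees $Ef(X)-f(\theta)\le\varepsilon$ on $\mathcal F(K_0)$. For $0<\varepsilon\le1$ put
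$$\rho=\min\{1,(\varepsilon/K_0)^{1/2}\},\qquad M=\rho^{s+1}/\varepsilon,\qquad N_0(\varepsilon)=k^2\varepsilon^{-2}M^{2/s},\tag{2.1}$$
with $\rho=1$ if $K_0=0$. Thus $N_0=k^2(K_0\varepsilon)^{-(s+1)/s}$ for $K_0\ge\varepsilon$, and $N_0=k^2\varepsilon^{-2-2/s}$ for $K_0\le\varepsilon$.

The number $N_0$ results from making the bias $c^s$ as small as the slope $\varepsilon/\rho$ that has to be detected. Apart from terms of lower order, it is attained by randomized versions of Fabian's method (Bach and Perchet (2016), Akhavan, Chzhen, Pontil and Tsybakov (2024), Loginov et al. (2026)). It is also known to be unimprovable in two senses. For normal errors and $K_0\le1/3$, a constant multiple of $N_0$ is a lower bound when $M$ is below a small constant (Loginov et al. (2026), Theorem 1; for fixed $K_0$ see also Zhang et al. (2026)). For $K_0=0$, the power $\varepsilon^{-2-2/s}$ cannot be improved by a method that uses only the bias and variance bounds of its gradient estimates (Hu, Prashanth, György and Szepesvári (2016)).

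For general procedures the case $M>1$ was left open. With $K_0=0$, the lower bound of Loginov et al. has order $\min\{k^{5/2}\varepsilon^{-2},\,k^2\varepsilon^{-2-2/(s+1)}\}$. The upper bounds listed in their Table 2 are $N_0$ and, up to logarithms, $k^p\varepsilon^{-2}$ with $p\ge3$ (Lattimore and György (2023), Fokkema et al. (2024)). We shall prove that for all $k$ and all $M\ge1$,
$$N(\varepsilon)\le C\,N_0(\varepsilon)\,M^{-2/(s(11s+1))}\log^4(2/\varepsilon).\tag{2.2}$$
Up to logarithmic factors, then, $M\le1$ is exactly the range in which the classical speed is optimal. For $K_0=0$, (2.2) improves all the upper bounds just mentioned once $k$ exceeds about $\varepsilon^{-2/s'}$. For fixed $k$ and $\varepsilon\to0$ the bounds $k^p\varepsilon^{-2}$ remain better.

The proof rests on a property of the bias that its size does not express. The bias is the gradient of a function bounded by $Cc^{s+1}$. Its component along a segment much longer than $c$ is therefore small on the average. We randomize the points of observation along the direction of the accumulated bias, and the biases then add up like orthogonal errors. That direction is unknown, and the estimate of it that we can afford consists mostly of noise. Most of the work goes into making this noise harmless.

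Several tools are borrowed. Keeping a sum of vectors small through a sign condition on each new term is the idea of Blackwell (1956). The smoothing (4.1) is the local entropy of Chaudhari et al. (2017); see also Lee, Shen and Tian (2021). Lemma 4.3 follows the analysis of Langevin sampling with noisy gradients by Dalalyan and Karagulyan (2019). The third-moment estimate in Lemma 4.2 is of a kind used by Eldan (2013). The allocation of observations among step lengths follows Giles (2008), and each stage has the predictor–corrector form of Korpelevich (1976).

We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\|Z\|=(E|Z|^2)^{1/2}$. The letter $C$ denotes positive constants depending only on $s$ and $\mu$. A random vector $Z$ has *Poincaré constant* $a$ if $\operatorname{Var}\phi(Z)\le aE|\nabla\phi(Z)|^2$ for smooth $\phi$. Such constants add under sums of independent vectors. Two published results are used.

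(A) A density $e^{-W}$ with $\nabla^2W\ge a^{-1}I$ has Poincaré constant $a$ (Brascamp and Lieb (1976)).

(B) The sum $b^{-1/2}(\xi_1+\dots+\xi_b)$ can be coupled with a standard normal variable so that their mean square difference is at most an absolute constant times $\mu/b$ (Rio (2009)).

**3. The choice of the observations.** We start with Fabian's differences, taken along random orthogonal directions. Put $m=\lfloor s/2\rfloor+1$ and $u_i=i/m$. Let $v=(v_1,\dots,v_m)$ solve the Vandermonde system
$$2\sum_iv_iu_i=1,\qquad\sum_iv_iu_i^q=0\quad(q=3,5,\dots,2m-1),$$
and put $C_s=2\sum|v_i|$.

LEMMA 3.1. *Let the $s$th derivative of $f$ be $M$-Lipschitz and let the errors be $\sigma\xi$. Let $e_1,\dots,e_k$ be a uniformly random orthonormal basis, and let $\bar y(x)$ denote the mean of $b$ new observations at $x$. With $\omega$ uniform in the unit ball, define*
$$Y(x,c)=c^{-1}\sum_{p=1}^k\sum_{i=1}^mv_i\,[\bar y(x+cu_ie_p)-\bar y(x-cu_ie_p)]\,e_p,\qquad f_c(x)=2\sum_iv_iu_i\,Ef(x+cu_i\omega).$$
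*Then*
$$|\nabla^q(f_c-f)|\le C_sMc^{s+1-q}\qquad(q=0,1,2).\tag{3.1.1}$$
*Further, with $\tau^2=2|v|^2\sigma^2/(bc^2)$, on a suitable probability space*
$$Y(x,c)=\nabla f_c(x)+g+\zeta,\qquad g\sim N(0,\tau^2I),\quad E\zeta=0,\quad\|\zeta\|^2\le Ck(M^2c^{2s}+\tau^2/b).\tag{3.1.2}$$

PROOF. The map $f\mapsto f_c$ commutes with differentiation. By the equations for $v$ and the symmetry of $\omega$, it fixes polynomials of degree at most $s$. Taylor's formula for $\nabla^qf$ gives (3.1.1).

The divergence theorem gives $kE[f(x+te_1)e_1]=tE\nabla f(x+t\omega)$. Hence the part of $Y$ that contains no errors has mean $\nabla f_c(x)$. By Taylor's formula its coordinate along $e_p$ differs from $e_p\cdot\nabla f(x)$ by at most $C_sMc^s$, so its total variance is at most $k(C_sMc^s)^2$.

Now apply (B), independently, to each of the $2mk$ averaged errors. The normal parts produce $g$, whose conditional law given the basis is $N(0,\tau^2I)$. The remaining parts are centered and have total variance at most $Ck\tau^2/b$. ∎

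SETTING 3.2. Let $f\in\mathcal F(0)$, $0<\rho\le1$ and $\varepsilon>0$. Suppose that $M=\rho^{s+1}/\varepsilon$ exceeds a sufficiently large constant $M_0=M_0(s,\mu)$. Replace $f$ by $x\mapsto[f(\rho x)-f(\theta)]/\varepsilon$, keeping the letters $f$ and $\theta$. Only differences of observations are used, so the unknown additive constant does not matter. With $\sigma=1/\varepsilon\ge M$, the errors are now $\sigma\xi$, the $s$th derivative is $M$-Lipschitz, $0\le\nabla^2f\le\sigma I$, and $f(\theta)=0$.

Let $\lambda=4^J$ be the least power of 4 with $\lambda^{11s+1}\ge2C_sM$. Then $\lambda^{23}\le C\sigma$, and $\lambda$ is large if $M_0$ is. For $0\le\ell\le J$ put
$$\kappa=\lambda^{12},\quad b=\lambda^{17},\quad n=\lambda^8,\quad c_\ell=2^{-\ell}\lambda^{-11},\quad t_\ell=8^{-\ell}\lambda^{-10},\quad n_\ell=8^{-\ell}n.$$
The $n_\ell$ are integers. Write $f_\ell$ and $\tau_\ell$ for $f_c$ and $\tau$ at $c=c_\ell$. Since $s\ge2$, (3.1.1) gives
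$$|f_\ell-f|\le t_\ell/2,\qquad|\nabla(f_\ell-f)|\le4^{-\ell}\lambda/2,\qquad|\nabla^2(f_\ell-f)|\le\kappa/2.\tag{3.2.1}$$

A *reading of level $\ell$ at $z$* is obtained as follows. Put $\eta_\ell=2/(k\tau_\ell^2)$ and $I_\ell=\lceil30(\eta_\ell\kappa)^{-1}\log\lambda\rceil$. Starting from $w_0=z$, compute
$$w_{i+1}=w_i-\eta_\ell\,[Y(w_i,c_\ell)+\kappa(w_i-z)],\qquad0\le i<I_\ell.\tag{3.2.2}$$
The reading is $R_\ell(z)=\kappa(z-w_{I_\ell})$. Each occurrence of $Y$ or $R_\ell$ uses new bases and new observations. Since $\eta_\ell=4^{-\ell}\lambda^{-5}/(k|v|^2\sigma^2)\le1/\kappa$, a reading takes
$$2mkbI_\ell\le C\,4^\ell k^2\sigma^2\lambda^{10}\log\lambda\tag{3.2.3}$$
observations.

PROCEDURE 3.3. Put $\gamma=1/(4\kappa)$ and $\Delta=n\gamma=1/(4\lambda^4)$. Start with a point $z_0$ and an empty list of *probes*. Stage $j=0,1,\dots,\lambda^4-1$ consists of three steps.

(a) *Prediction.* Put $x_0=z_j$ and $x_{i+1}=x_i-\gamma R_0(x_i)$ for $0\le i<n$. Write $y=x_n$.

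(b) *Choice of a displacement.* Draw $a_1,\dots,a_J$ independently and uniformly from $[-1,1]$. For $1\le\ell\le J$ and $1\le p\le n_\ell$, draw independently a sign $\chi_{\ell p}=\pm1$ with mean $a_\ell$ and a uniformly chosen member $P_{\ell p}$ of the list. Put
$$U=\sum_{\ell=1}^Jt_\ell\Big\{a_\ell(z_0-y)+\frac{j\Delta}{n_\ell}\sum_{p=1}^{n_\ell}\chi_{\ell p}\,[R_{\ell-1}(P_{\ell p})-R_\ell(P_{\ell p})]\Big\}.\tag{3.3.1}$$
For $j=0$ the sum over $p$ is omitted.

(c) *Correction.* Append the $2n$ points $x_i\pm U$, $0\le i<n$, to the list, and put
$$z_{j+1}=y-\gamma\sum_{i<n}\big[\tfrac12R_0(x_i+U)+\tfrac12R_0(x_i-U)-R_0(x_i)\big].\tag{3.3.2}$$

After the last stage, let $\bar x$ be the mean of the points $x_i$, $i<n$, of all stages. Run (3.2.2) with $\ell=0$ and $z=\bar x$. The result of the procedure is the mean of $w_0,\dots,w_{I_0-1}$.

REMARK 3.4. In these units the desired accuracy is of order one, and the classical method would make the bias of order one as well. Here the point $z_j$ is moved only by readings of level 0, whose bias may have order $\lambda$. The finer and more expensive levels serve only to choose $U$.

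**4. Preparatory lemmas.** Setting 3.2 is assumed throughout this section. For a given $z$, let $V(x)=f(x)+\kappa|x-z|^2/2$, let $\pi_z$ be the probability law with density proportional to $e^{-kV}$, and put
$$F(z)=-k^{-1}\log\Big\{(k\kappa/2\pi)^{k/2}\int e^{-kV(x)}dx\Big\}.\tag{4.1}$$
Define $V_\ell$, $\pi_{\ell,z}$ and $F_\ell$ in the same way from $f_\ell$, and put $\psi_\ell=F_{\ell-1}-F_\ell$ for $1\le\ell\le J$. By (A) and (3.2.1), $\pi_z$ has Poincaré constant $1/(k\kappa)$ and $\pi_{\ell,z}$ has Poincaré constant $2/(k\kappa)$.

LEMMA 4.1. *Let $X\sim\pi_z$ and $X_\ell\sim\pi_{\ell,z}$. Then $\nabla F(z)=\kappa(z-EX)$ and $\nabla F_\ell(z)=\kappa(z-EX_\ell)$. Moreover,*
$$0\le\nabla^2F\le\kappa I,\qquad F(z)\ge f(EX)\ge0,\qquad|\nabla F|^2\le2\kappa F,\tag{4.1.1}$$
$$F(\theta)\le\tfrac12\log(1+\sigma),\qquad|\nabla F(\theta)|^2\le\kappa.\tag{4.1.2}$$
*There is a coupling with $\kappa|X-X_\ell|\le4^{-\ell}\lambda/2$, and*
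$$|\nabla(F_\ell-F)|\le4^{-\ell}\lambda/2,\qquad|\psi_\ell|\le5t_\ell,\qquad|\nabla\psi_\ell|\le3\cdot4^{-\ell}\lambda,\qquad|\nabla^2\psi_\ell|\le2\kappa.\tag{4.1.3}$$

PROOF. Differentiating (4.1) gives the formula for $\nabla F$ and $\nabla^2F=\kappa I-k\kappa^2\operatorname{Cov}X$. The same holds for $F_\ell$. The Poincaré constants give $0\le\nabla^2F\le\kappa I$ and $|\nabla^2F_\ell|\le\kappa$.

The difference $F(z)-Ef(X)$ is $k^{-1}$ times the relative entropy of $\pi_z$ with respect to $N(z,(k\kappa)^{-1}I)$. Thus $F(z)\ge Ef(X)\ge f(EX)$. The last part of (4.1.1) follows from $0\le F(z-\nabla F(z)/\kappa)\le F(z)-|\nabla F(z)|^2/(2\kappa)$.

Inserting $f(x)\le\sigma|x-\theta|^2/2$ into (4.1) gives $F(\theta)\le\frac12\log(1+\sigma/\kappa)$. For $z=\theta$, integration by parts gives $E\nabla V(X)\cdot(X-\theta)=1$. Since $\nabla f(X)\cdot(X-\theta)\ge0$, we have $\kappa E|X-\theta|^2\le1$. This proves (4.1.2).

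The law $\pi_z$ is the limiting law of the diffusion
$$dX_t=-\nabla V(X_t)\,dt+(2/k)^{1/2}dW_t.\tag{4.1.4}$$
Run this diffusion and its analogue for $V_\ell$ from the same point, with the same Brownian motion. Their distance $d$ satisfies $d'\le-\kappa d+4^{-\ell}\lambda/2$ almost everywhere. A weak limit point of their joint laws is the required coupling, and this gives the gradient bounds in (4.1.3). Finally, $|F_\ell-F|\le t_\ell/2$ follows directly from (3.2.1) and (4.1). ∎

The next lemma shows that symmetric noise, spread over many directions, has only a second order effect on $\nabla F$.

LEMMA 4.2. *Let $Z$ have a symmetric law with Poincaré constant $r^2/k$. Then for every $x$*
$$\big\|\tfrac12\nabla F(x+Z)+\tfrac12\nabla F(x-Z)-\nabla F(x)\big\|\le3\kappa^{3/2}r^2.$$

PROOF. Let $X\sim\pi_z$ and $\tilde X=X-EX$. A further differentiation gives $\nabla^3F(z)=-k^2\kappa^3E\tilde X^{\otimes3}$. For a unit vector $w$ and a symmetric matrix $S$, the Poincaré inequality gives
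$$\operatorname{Var}(w\cdot X)\le(k\kappa)^{-1},\qquad\operatorname{Var}(\tilde X\cdot S\tilde X)\le4(k\kappa)^{-1}E|S\tilde X|^2\le4(k\kappa)^{-2}|S|_F^2.$$
By the Schwarz inequality,
$$|\nabla^3F(z)[w,\cdot,\cdot]|_F\le2\kappa^{3/2}k^{1/2}.\tag{4.2.1}$$

Denote the vector to be estimated by $\phi(Z)$, and note that $\|Z\|\le r$. By (4.2.1), the Jacobian of $\phi$ at $Z$ has Frobenius norm at most $2\kappa^{3/2}k^{1/2}|Z|$. Summing the Poincaré inequality over the coordinates gives $\|\phi(Z)-E\phi(Z)\|\le2\kappa^{3/2}r^2$.

For the mean, symmetry gives, for a unit vector $w$,
$$w\cdot E\phi(Z)=\int_0^1E\,[Z\cdot\nabla^2F(x+tZ)w]\,dt.$$
Since $EZ=0$, the vector $\nabla^2F(x+tZ)w$ may be centered. By the Poincaré inequality and (4.2.1), the centered vector has norm $\|\cdot\|$ at most $2t\kappa^{3/2}r$. Hence $|E\phi(Z)|\le\kappa^{3/2}r^2$. ∎

LEMMA 4.3. *For every $z$ and $\ell$, a reading can be represented as*
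$$R_\ell(z)=\kappa(z-X)+\alpha+\beta,\tag{4.3.1}$$
*where*
$$X\sim\pi_z,\qquad|\alpha|\le4^{-\ell}\lambda/2,\qquad E\alpha=\nabla(F_\ell-F)(z),\qquad\|\beta\|\le C\lambda^{-5/2}(1+|z-\theta|).$$
*In particular $R_\ell(z)=\nabla F_\ell(z)+\nu+\beta$ with $E\nu=0$ and $\|\nu\|^2\le4\kappa$. For $\ell=0$, the mean $\bar w$ of $w_0,\dots,w_{I_0-1}$ satisfies*
$$Ef(\bar w)\le C(1+F(z)).\tag{4.3.2}$$

PROOF. Drop the subscript from $\eta_\ell$, $\tau_\ell$ and $I_\ell$. For large $M_0$, the eigenvalues of $\nabla^2V_\ell$ lie in $[\kappa/2,2\sigma]$ and $4\sigma\eta\le1$. By (3.1.2),
$$w_{i+1}=w_i-\eta\nabla V_\ell(w_i)-\eta g_i-\eta\zeta_i.$$
Given the past, $\zeta_i$ is centered and $\eta g_i\sim N(0,2\eta k^{-1}\mathrm{Id})$. We may therefore run the diffusion (4.1.4) for $V_\ell$ so that its noise increment over $[i\eta,(i+1)\eta]$ is $-\eta g_i$. Start it from an independent point with law $\pi_{\ell,z}$, and call it $X_t$.

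Integration by parts gives $\|\nabla V_\ell(X_t)\|^2\le2\sigma$. Hence $\|X_t-X_{i\eta}\|\le3\eta^{1/2}$ on that interval. Put $d_i=\|w_i-X_{i\eta}\|$ and $q=1-\eta\kappa/2$, and let $h^2=Ck(\lambda^2+\tau^2/b)$ bound $\|\zeta_i\|^2$. Subtracting the two recursions gives
$$d_{i+1}\le(q^2d_i^2+\eta^2h^2)^{1/2}+6\sigma\eta^{3/2}.$$
By induction,
$$\kappa d_i\le q^i\kappa d_0+(2\kappa\eta)^{1/2}h+12\sigma\eta^{1/2}.$$

Lemma 4.1 gives $\kappa d_0\le|\nabla F_\ell(z)|+(2\kappa)^{1/2}\le C\kappa(1+|z-\theta|)$, and $q^I\le\lambda^{-15}$. Also $k\eta\tau^2=2$ and $k\eta\sigma^2\le C\lambda^{-5}$, so that
$$\kappa\eta h^2\le C(\lambda^9\sigma^{-2}+\kappa/b)\le C\lambda^{-5}.$$
Thus $\beta=\kappa(X_{I\eta}-w_I)$ has the stated bound. Couple $X_{I\eta}$ with $X\sim\pi_z$ as in Lemma 4.1 and put $\alpha=\kappa(X-X_{I\eta})$. This proves (4.3.1). The bound for $\nu$ follows because $\kappa X$ has total variance at most $\kappa$.

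For (4.3.2), let $V_0$ attain its minimum $V^*$ at $x^*$. Evaluating $V_0$ at $EX$ and using (3.2.1) and (4.1.1), we get $V^*\le2F(z)+1$. Since $f_0\ge-1$, also $\kappa|x^*-z|^2\le4F(z)+4$. The inequalities $|\nabla V_0|^2\le4\sigma(V_0-V^*)$ and $\eta\|g_i+\zeta_i\|^2\le C$, together with the convexity of $V_0$, give
$$\|w_{i+1}-x^*\|^2\le\|w_i-x^*\|^2-\eta E[V_0(w_i)-V^*]+C\eta.$$
Sum over $i<I$ and use $\eta I\ge1/\kappa$. Then $EV_0(\bar w)\le V^*+\kappa|z-x^*|^2+C$, and (4.3.2) follows from $f\le V_0+1$. ∎

We adjoin the variables of (4.3.1) to each reading of Procedure 3.3, conditionally independently of everything else given the reading and its point. At stage $j$ define the unobserved vectors
$$B_\ell=z_0+\tfrac12\gamma\sum_P\nabla\psi_\ell(P),\qquad1\le\ell\le J,\tag{4.2}$$
where $P$ runs over the $2nj$ probes of the earlier stages. Thus $B_\ell-z_0$ is the accumulated bias of level $\ell-1$ relative to level $\ell$. For any function $\phi$ write $\phi^U(x)=\frac12\phi(x+U)+\frac12\phi(x-U)$. Let $\mathcal G$ be the $\sigma$-field of everything up to the end of step (a) of stage $j$.

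LEMMA 4.4. *Let $A\ge1$ bound $\|y-\theta\|^2$, all $\|B_\ell-\theta\|^2$, and $\|P-\theta\|^2$ for every earlier probe $P$. Then for every $\mathcal G$-measurable point $x$,*
$$\|U\|\le C\lambda^{-8}A^{1/2},\tag{4.4.1}$$
$$\|\nabla F_0^U(x)-\nabla F_0(x)\|\le C\lambda^2A^{1/2},\tag{4.4.2}$$
$$|E\,\nabla\psi_\ell^U(x)\cdot(B_\ell-y)|\le5+C\lambda^{-1/2}A\qquad(1\le\ell\le J).\tag{4.4.3}$$

PROOF. By (4.3.1), each difference of readings in (3.3.1) has the form
$$\kappa(X'_{\ell p}-X_{\ell p})+(\alpha_{\ell p}-\alpha'_{\ell p})+(\beta_{\ell p}-\beta'_{\ell p}).$$
Given the chosen probes, $X_{\ell p}$ and $X'_{\ell p}$ are independent and have the same law. Write $U=u+Z+\varrho$, where
$$u=\sum_\ell t_\ell a_\ell(B_\ell-y),\qquad Z=j\Delta\kappa\sum_\ell\frac{t_\ell}{n_\ell}\sum_p\chi_{\ell p}(X'_{\ell p}-X_{\ell p}).$$
Clearly $\|u\|\le C\lambda^{-10}A^{1/2}$.

Condition on $\mathcal G$, the $a_\ell$, the signs and the chosen probes. The terms of $Z$ are then independent and symmetric, so the conditional law of $Z$ does not involve the signs or the $a_\ell$. It follows that, given $\mathcal G$, *the vector $Z$ is independent of $a_1,\dots,a_J$*. Since $j\Delta\le1$, the same conditional law has Poincaré constant at most
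$$\frac{2\kappa}k\sum_\ell\frac{t_\ell^2}{n_\ell}\le\frac{\lambda^{-16}}k.\tag{4.4.4}$$

Given $\mathcal G$ and the $a_\ell$, the vectors $j\Delta\chi_{\ell p}(\alpha_{\ell p}-\alpha'_{\ell p})$ are independent and bounded by $3\cdot4^{-\ell}\lambda$. By (4.2), their mean is $a_\ell(B_\ell-z_0)$. Hence
$$\|\varrho\|\le\sum_\ell t_\ell\big(3\cdot4^{-\ell}\lambda n_\ell^{-1/2}+C\lambda^{-5/2}A^{1/2}\big)\le C\kappa^{-1}\lambda^{-1/2}A^{1/2}.\tag{4.4.5}$$
Together with $\|Z\|\le\lambda^{-8}$, this proves (4.4.1).

In (4.4.2), replacing $F_0$ by $F$ changes the left side by at most $\lambda$. Replacing $U$ by $Z$ then changes it by at most $\kappa\|u+\varrho\|\le C\lambda^2A^{1/2}$. By Lemma 4.2, applied conditionally, and (4.4.4), what remains is at most $3\kappa^{3/2}\lambda^{-16}=3\lambda^2$.

For (4.4.3), condition on $\mathcal G$, $Z$ and all $a_i$ with $i\ne\ell$. Then $a_\ell$ is still uniform on $[-1,1]$, and
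$$\frac{\partial}{\partial a_\ell}\psi_\ell\big(x\pm(u+Z)\big)=\pm t_\ell\,\nabla\psi_\ell\big(x\pm(u+Z)\big)\cdot(B_\ell-y).$$
Integrate over $a_\ell$ and use $|\psi_\ell|\le5t_\ell$. This gives $|E\,\nabla\psi_\ell^{u+Z}(x)\cdot(B_\ell-y)|\le5$. Restoring $\varrho$ changes the expectation by at most $2\kappa\|\varrho\|\,\|B_\ell-y\|$, and (4.4.5) completes the proof. ∎

**5. The two theorems.** The first theorem treats convex functions and a starting point at a given distance from the minimum. The second follows from it by restarting. In both, $s'=s+1/11$ and the errors are as in Section 2.

THEOREM 5.1. *Let $k\ge1$, $s\ge2$, $f\in\mathcal F(0)$, $0<\rho\le1$ and $0<\varepsilon\le\rho^{s+1}$. Put $M=\rho^{s+1}/\varepsilon$. Let a starting point $z_0$ be given, independent of the subsequent errors, with $E|z_0-\theta|^2\le\rho^2$. There is a procedure, depending only on $k,s,\mu,\rho,\varepsilon$, which makes at most*
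$$Ck^2\varepsilon^{-2}M^{2/s'}\log(2/\varepsilon)\tag{5.1.1}$$
*observations and whose result $X$ satisfies*
$$Ef(X)-f(\theta)\le C\varepsilon\log(2/\varepsilon).\tag{5.1.2}$$

REMARK 5.2. The number 11 arises as follows. Let the bias have size $\lambda$ and be the gradient of a function of size $t$. Convexity of $V_0$ is ensured by $\kappa=\lambda^2/t$. A displacement of length $t$ may change $\nabla F$ by $\kappa t=\lambda^2$, which calls for $\lambda^4$ stages. The noise in one displacement then has mean square $r^2=t^2\lambda^4$. The bound $\kappa^{3/2}r^2$ of Lemma 4.2 is at most $\lambda^2$ when $t\le\lambda^{-10}$. This gives the step $c_0=t/\lambda=\lambda^{-11}$.

PROOF OF THEOREM 5.1. Replacing $\varepsilon$ by $\varepsilon/M_0$ if necessary, we may suppose $M\ge M_0$. Pass to Setting 3.2, in which $\|z_0-\theta\|\le1$, and use Procedure 3.3.

By (3.2.3), and since $\sum_\ell4^\ell n_\ell\le2n$, the number of observations is at most
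$$C\lambda^4n\,k^2\sigma^2\lambda^{10}\log\lambda=Ck^2\sigma^2\lambda^{22}\log\lambda.$$
As $\lambda^{11s+1}\le CM$, this gives (5.1.1).

With the $B_\ell$ of stage $j$, put
$$\Phi_j=\|z_j-\theta\|^2+\sum_{\ell=1}^J\|B_\ell-\theta\|^2,\qquad L=1+J+F(\theta),\qquad A_j=L+\max_{i\le j}\Phi_i.$$
Then $\Phi_0\le L\le C\log(2/\varepsilon)$ by (4.1.2). Let $G_j=n^{-1}\sum_{i<n}EF(x_i)$, the $x_i$ being those of stage $j$. We shall prove
$$\Phi_{j+1}\le\Phi_j-\tfrac12\Delta G_j+C\Delta A_j.\tag{5.1.3}$$
Fix $j$ and write $A=A_j$, $G=G_j$.

*The prediction.* Let $w$ be any random point determined by the time $x_i$ is known. By Lemma 4.3 and (4.1.1),
$$\|R_0(x_i)\|^2\le4\kappa EF(x_i)+C\kappa(1+\|x_i-\theta\|^2).$$
Therefore, with $\beta_i$ the last term of (4.3.1) for this reading,
$$\begin{aligned}\|x_{i+1}-w\|^2\le{}&\|x_i-w\|^2-2\gamma E\,[\nabla F_0(x_i)+\beta_i]\cdot(x_i-w)\\&+\gamma EF(x_i)+C\gamma(1+\|x_i-\theta\|^2).\end{aligned}\tag{5.1.4}$$
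Convexity of $F$ gives $\nabla F_0(x)\cdot(x-w)\ge F(x)-F(w)-\lambda|x-w|/2$. Use also $2\gamma a|x-w|\le n^{-1}|x-w|^2+\gamma\Delta a^2$ with $a=\lambda/2+|\beta_i|$. Since $\Delta\lambda^2\le1$ and $F\ge0$, we obtain
$$\|x_{i+1}-w\|^2\le(1+n^{-1})\|x_i-w\|^2+C\gamma\big(1+EF(w)+\|x_i-\theta\|^2\big).$$
Iterate this first with $w=\theta$, and then from step $i$ onwards with $w=x_i$. For a constant $C_0\ge1$ and all $i\le n$, the results are
$$\|x_i-\theta\|^2\le C_0A,\qquad\|y-x_i\|^2\le C\Delta\,(A+EF(x_i)).\tag{5.1.5}$$
In particular,
$$n^{-1}\sum_{i<n}\|y-x_i\|\le C\lambda^{-2}(A+G)^{1/2}.\tag{5.1.6}$$
Summing (5.1.4) with $w=\theta$ gives
$$\|y-\theta\|^2\le\|z_j-\theta\|^2-2\gamma\sum_{i<n}E\,\nabla F_0(x_i)\cdot(x_i-\theta)+\Delta G+C\Delta A.\tag{5.1.7}$$

Lemma 4.4 applies with $4C_0A$ in place of its $A$. Indeed, suppose that the earlier probes satisfy $\|P-\theta\|^2\le4C_0A$. By (4.4.1) and (5.1.5), the new probes $x_i\pm U$ satisfy the same inequality if $M_0$ is large. Since $A_j$ is nondecreasing, the claim follows by induction on $j$.

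*The correction.* Put $d_i=\nabla F_0^U(x_i)-\nabla F_0(x_i)$. By Lemma 4.3 and (3.3.2),
$$z_{j+1}=y-\gamma\sum_{i<n}d_i+\bar\nu+\bar\beta.$$
Here $\bar\nu$ is centered given $\mathcal G$ and $U$, with $\|\bar\nu\|^2\le Cn\gamma^2\kappa\le C\Delta$, and $\|\bar\beta\|\le C\Delta A^{1/2}$. By (4.4.2), $\|\gamma\sum d_i\|^2\le C\Delta^2\lambda^4A\le C\Delta A$. Hence
$$\|z_{j+1}-\theta\|^2\le\|y-\theta\|^2-2\gamma\sum_{i<n}E\,d_i\cdot(y-\theta)+C\Delta A.$$
Put $Q=[A(A+G)]^{1/2}$, so that $Q\ge A$. By (4.4.2) and (5.1.6), replacing $y$ by $x_i$ inside the last sum changes the right side by at most $C\Delta Q$. Combining with (5.1.7), we find that the terms $\nabla F_0(x_i)$ cancel:
$$\|z_{j+1}-\theta\|^2\le\|z_j-\theta\|^2-2\gamma\sum_{i<n}E\,\nabla F_0^U(x_i)\cdot(x_i-\theta)+\Delta G+C\Delta Q.$$

Now decompose $F_0=F+(F_J-F)+\sum_\ell\psi_\ell$. The function $F^U$ is convex, and (4.1.1) gives
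$$\nabla F^U(x)\cdot(x-\theta)\ge F^U(x)-F^U(\theta)\ge F(x)-F(\theta)-\kappa|U|^2/2.$$
Here $F(\theta)\le A$, and $\kappa\|U\|^2\le CA$ by (4.4.1). Also $|\nabla(F_J-F)|\le1/2$, because $4^J=\lambda$. Consequently
$$\|z_{j+1}-\theta\|^2\le\|z_j-\theta\|^2-\Delta G-2\gamma\sum_\ell\sum_{i<n}E\,\nabla\psi_\ell^U(x_i)\cdot(x_i-\theta)+C\Delta Q.\tag{5.1.8}$$

*The accumulated bias.* During this stage $B_\ell$ changes to $B_\ell^+=B_\ell+\gamma\sum_{i<n}\nabla\psi_\ell^U(x_i)$. By (4.1.3),
$$\|B_\ell^+-\theta\|^2\le\|B_\ell-\theta\|^2+2\gamma\sum_{i<n}E\,\nabla\psi_\ell^U(x_i)\cdot(B_\ell-\theta)+9\cdot16^{-\ell}\Delta^2\lambda^2.$$
Add these inequalities to (5.1.8). The unknown $\theta$ disappears from the terms containing the bias:
$$\Phi_{j+1}\le\Phi_j-\Delta G+2\gamma\sum_\ell\sum_{i<n}E\,\nabla\psi_\ell^U(x_i)\cdot(B_\ell-x_i)+C\Delta Q.$$
By (4.1.3) and (5.1.6), replacing $B_\ell-x_i$ by $B_\ell-y$ costs at most $C\Delta Q$. By (4.4.3), the term with the double sum is then at most
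$$2\Delta J(5+C\lambda^{-1/2}A)\le C\Delta A,$$
since $J\le A$ and $J\le2^J=\lambda^{1/2}$. Finally, $CQ\le\frac12(A+G)+\frac12C^2A$. This proves (5.1.3).

*Conclusion.* From (5.1.3), $A_{j+1}\le(1+C\Delta)A_j$. There are $1/(4\Delta)$ stages and $A_0\le2L$, so $A_j\le CL$ throughout. Summing (5.1.3) shows that the mean of the $G_j$ is at most $CL$. By convexity $EF(\bar x)\le CL$, and (4.3.2) gives $Ef(X)\le CL$. In the original units this is (5.1.2). ∎

THEOREM 5.3. *Let $k\ge1$, $s\ge2$, $0<\varepsilon\le1$ and $0\le K_0\le\varepsilon^{(s-1)/(s+1)}$. Equivalently, let the number $M$ of (2.1) be at least 1. Then, for the class $\mathcal F(K_0)$,*
$$N(\varepsilon)\le Ck^2\varepsilon^{-2}M^{2/s'}\log^4(2/\varepsilon),\tag{5.3.1}$$
*which is (2.2). In particular, for $K_0=0$,*
$$N(\varepsilon)\le Ck^2\varepsilon^{-2-2/s'}\log^4(2/\varepsilon).\tag{5.3.2}$$

PROOF. Put $\varepsilon_i=2^i\varepsilon$, and let $T\ge0$ be the least integer with $4\varepsilon_T\ge K_0$. Put $\rho_T=1$, and $\rho_i=2(\varepsilon_i/K_0)^{1/2}$ for $i<T$. For every $i\le T$, $\rho_i$ lies between $\min\{1,(\varepsilon_i/K_0)^{1/2}\}$ and twice that number. If $T\ge1$, all these $\varepsilon_i$ are less than $K_0$. In either case
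$$M\le\rho_i^{s+1}/\varepsilon_i\le2^{s+1}2^{i(s-1)/2}M.\tag{5.3.3}$$

Start at the origin. For $i=T,T-1,\dots,0$, apply Theorem 5.1 from the preceding result, with radius $\rho_i$ and accuracy parameter $\varepsilon_i/(C'\log(2/\varepsilon))$. For a sufficiently large constant $C'$, (5.3.3) shows that this parameter is admissible, and the right side of (5.1.2) is at most $\varepsilon_i$. If $i\ge1$, strong convexity then gives
$$E|X-\theta|^2\le2\varepsilon_i/K_0=\rho_{i-1}^2,$$
as the next application requires. The last application gives $Ef(X)-f(\theta)\le\varepsilon$.

Since $2/s'<1$ and $(s-1)/s'<1$, (5.1.1) and (5.3.3) bound the cost of the application with index $i$ by $C2^{-i}k^2\varepsilon^{-2}M^{2/s'}\log^4(2/\varepsilon)$. Summing over $i$ gives (5.3.1). ∎

REMARK 5.4. With $N\ge2k^2$ observations, (5.3.2) gives an expected error of at most
$$C(k^2/N)^{(11s+1)/(22s+24)}\log^2(N/k^2)$$
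on $\mathcal F(0)$, in place of $C(k^2/N)^{s/(2s+2)}$. For a Lipschitz Hessian the exponent rises from $1/3$ to $23/68$. The known lower bound in high dimension corresponds to $3/8$. There is no reason to believe that $1/11$ is the best possible gain. The proof also uses the exact value of the error variance, in the choice of $\eta_\ell$, and the case of unknown variance is not treated here.
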